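\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\T}{\mathrm{MM}}
\newcommand{\id}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\title{Designing a Twelvefold Aggregation for Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2017, Grochow and Moore derived Strassen's algorithm from a unitary 2-design, and used designs to multiply $N \times N$ matrices with $N^3-N+1$ multiplications. Here, we show that a 2-design of size $s$ in dimension $n$ gives an exact algorithm for matrices of size $N=4n^2$ with $(16s^6+96s^5+8s^2)/3$ multiplications. For the simplex design this is $N^3/12+O(N^{5/2})$. Applied recursively, the base case $N=900$ gives an exponent below $2.7385$. This is far above the best asymptotic bounds, but the smallest previous exponent we know of from a single exact product of size less than $1000$ is about $2.7587$. The proof uses only the design, the rotations of a tetrahedron, and two cancellations of signs. Moreover, when $n$ is even we match the simplex bound with integer coefficients, so that it holds over every ring.
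\end{abstract}

\section{Introduction}

How many multiplications does it take to multiply two $N \times N$ matrices? For bilinear algorithms, the answer is the rank of the matrix multiplication tensor $\T_N$. Our understanding of its growth as $N \to \infty$ has recently changed a great deal: the laser method reached the exponent $2.371177$~\cite{Dupont}, and a preprint of OpenAI gives $9/4$ over $\C$~\cite{OpenAI}. These are statements about a limit, however, and they leave open what can be done when $N$ is in the hundreds or thousands.

Any bound $r$ on the rank of $\T_N$ gives a recursive algorithm with exponent $\log_N r$, which is a convenient way to compare different sizes. For Strassen's algorithm~\cite{Strassen} it is $\log_2 7 \approx 2.8074$. Grochow and Moore~\cite[Theorem~2.1]{GM17} explained the number 7 by proving that a unitary 2-design of size $s$ in $\C^N$ bounds the rank of $\T_N$ by $s(s-1)(s-2)+1$. The smallest designs give $N^3-N+1$, so the fraction of multiplications saved tends to zero as $N$ grows. They asked whether there are other families of highly symmetric algorithms, and whether stronger designs could make more terms cancel.

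In this paper, we get much more cancellation from the same designs. We show in Theorem~\ref{thm:main} that a 2-design of size $s$ in $\C^n$ bounds the rank of $\T_N$, where $N=4n^2$, by
\begin{equation}
\label{eq:r}
r(s) = \frac{16s^6+96s^5+8s^2}{3} \, .
\end{equation}
With $s=n+1$ this is $N^3/12+O(N^{5/2})$. The idea is to put a copy of the design on each edge of a tetrahedron, and to write matrix multiplication as a sum with about $N^3$ terms. We then symmetrize two of the three factors of each term under the twelve rotations of the tetrahedron. With a suitable choice of signs this leaves the sum unchanged, and each orbit of terms now costs a single multiplication. The argument never divides, so a weighted version of it works over the integers when $n$ is even.

\subsection{Other algorithms with moderate base cases}

The best exponents for moderate $N$ have come from Pan's trilinear aggregation~\cite{Pan78,Pan82}, which does the work of three multiplications with one and gives rank $N^3/3+O(N^2)$. Its lower-order terms have been refined several times~\cite{DIS,SZ,LITA}. Pan obtained the exponent $2.7734$ at $N=44$. Schwartz and Zwecher~\cite{SZ} lowered this to $2.7732$, which was then the record for base cases smaller than $1000$. More recently, Khoruzhii, Gel\ss, and Pokutta~\cite{LITA} showed that $\T_{32}$ has rank at most $14197$ (see also~\cite[Table~1]{SB}), giving
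\[
\tau = \log_{32} 14197 \approx 2.7587 \, .
\]
We know of no smaller exponent from a single exact product of size less than $1000$.

Table~\ref{tab} compares our bounds with these. A tensor product of base cases whose exponents are at least $\tau$ uses at least $N^\tau$ multiplications, so the last column is a benchmark for all such products. We beat it at every $N=4n^2$ from $400$ to $10000$ (Corollary~\ref{cor:main}). There is also a small gain at $N=256$, where we use $4{,}724{,}136$ multiplications, while combining~\cite{Strassen,DPS,LITA} takes $7 \cdot 48 \cdot 14197 = 4{,}770{,}192$. We claim no record for smaller $N$, and no improvement in the asymptotic exponent. Nor have we tried to minimize the number of additions.

\begin{table}[ht]
\centering
\begin{tabular}{rr|rc|rc}
$n$ & $N$ & our bound & exponent & \cite[Table~2]{SZ} & $N^\tau$ (approx.) \\ \hline
10 & 400 & 14,602,280 & 2.7534 & & $1.51 \times 10^7$ \\
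12 & 576 & 37,624,808 & 2.7444 & & $4.12 \times 10^7$ \\
14 & 784 & 85,050,600 & 2.7398 & 111,258,400 & $9.65 \times 10^7$ \\
15 & 900 & 123,033,600 & 2.7385 & 160,927,744 & $1.41 \times 10^8$ \\
16 & 1024 & 174,169,896 & 2.7376 & 227,815,232 & $2.02 \times 10^8$ \\
18 & 1296 & 330,147,496 & 2.7369 & 431,940,832 & $3.86 \times 10^8$ \\
22 & 1936 & 995,489,128 & 2.7376 & 1,303,676,064 & $1.17 \times 10^9$
\end{tabular}
\caption{The bound $r(n+1)$ on the rank of $\T_N$ for $N=4n^2$. Exponents are rounded up.}
\label{tab}
\end{table}

\subsection{Related work}

The use of designs comes from~\cite{GM17}, which grew out of the group-orbit constructions of~\cite{GM16}. Other conceptual proofs of Strassen's result can be found in~\cite{IL,IM}.

Several of our ingredients are Pan's~\cite{Pan78,Pan82}. He removes unwanted terms by making rows and columns sum to zero, cancels others in pairs using a $2 \times 2$ block structure, and exploits a cyclic symmetry of order three. The signs $\pi_c$ below are his pairwise cancellation in different notation. Adjoining a point of negative weight to a design parallels the $(n+2)$-term identity of Coppersmith and Winograd~\cite{CW}. The problem of keeping several tripartitions of a set of indices from interfering also goes back to them, and is closely related to the uniquely solvable puzzles of~\cite{CKSU}. Paying once per orbit of indices underlies the algorithms of Solomonik and Demmel for symmetric tensor contractions~\cite{SD}.

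The closest work to ours is that of Solomonik and Bl\"aser~\cite{SB}, who aggregate \emph{independent} matrix products over six or more indices. Their centering and weighting embeddings play the role of our identities~\eqref{eq:moments}. They show, for instance, that nine products of size $n^2$ have border rank at most $(n+1)^6+6(n+1)^5$, a count that also appears in our proof, and that fourteen products of size $n^3$ have rank at most $(n+1)^9$. Per product, the latter is comparable to our bound for sizes near $1000$, and their batch of 105 products of size $14641$ saves a larger factor than we do. To use a batch for a single product, however, one needs an outer algorithm, which enlarges the base case.

Our construction differs from theirs in two ways. We let the tripartitions interfere, and cancel the interference exactly by supplementing Pan's signs with a second family $\theta_v$. We also arrange for a group to permute the twelve tripartitions simply transitively, in a way that respects both families of signs. This is what gives one matrix product instead of a batch.

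\section{Designs, signs, and the tetrahedron}

We view $\T_N$ as the trilinear form $\tr ABC$ on $N \times N$ matrices. Its \emph{rank} is the least number of terms in an expression for this form as a sum of products $a(A)\,b(B)\,c(C)$, where $a,b,c$ are linear. See~\cite{BCS} for the relation between rank and algorithms.

Following~\cite{GM17}, a set $S=\{w_1,\dotsc,w_s\} \subset \C^n$ is a \emph{unitary 2-design} if
\[
\sum_{i=1}^s w_i = 0
\quad \text{and} \quad
\frac{n}{s} \sum_{i=1}^s \ket{w_i}\bra{w_i} = \id \, ,
\]
where $\ket{w}$ is $w$ as a column vector and $\bra{w}$ is its conjugate transpose. Give each $w_i$ the weight $\mu_i=n/s$, and adjoin the vector $w_0=0$ with weight $\mu_0=-(\mu_1+\dotsb+\mu_s)$. Summing from $0$ to $s$, we then have
\begin{equation}
\label{eq:moments}
\sum_i \mu_i = 0 \, , \qquad
\sum_i \mu_i \ket{w_i} = 0 \, , \qquad
\sum_i \mu_i \bra{w_i} = 0 \, , \qquad
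\sum_i \mu_i \ket{w_i}\bra{w_i} = \id \, .
\end{equation}

Next, label the vertices of a tetrahedron by the field $\F_4=\{0,1,\zeta,\zeta^2\}$, where $\zeta^2=\zeta+1$, and let $E$ be its set of six edges. Its rotation group $G \cong A_4$ consists of the twelve maps
\[
g(v) = \alpha v+\beta \, , \qquad \alpha \in \F_4^\times, \ \beta \in \F_4 \, .
\]
By a \emph{path} we mean a pair of edges that share a vertex, called the midpoint. For $v \in \F_4$ and $c \in \F_4^\times$, let
\[
P(v,c) = \big\{ \{v,\,v+c\} , \ \{v+c,\,v+\zeta c\} \big\} \, .
\]
We say that $P(v,c)$ \emph{starts} at $v$ and \emph{ends} at $v+\zeta c$. Each of the twelve paths has exactly one such description. Indeed, a path with midpoint $m$ and other vertices $v,v'$ equals $P(v,v+m)$ just when $(v'+m)/(v+m)=\zeta^2$, and this holds for exactly one ordering of $v$ and $v'$. Since $gP(v,c)=P(gv,\alpha c)$, the group $G$ acts simply transitively on paths, taking starts to starts and ends to ends. The three paths
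\[
P_j = P(0,\zeta^j) \, , \qquad j \in \Z/3\Z \, ,
\]
partition $E$. We need to know which other triples can do so.

\begin{lemma}
\label{lem:paths}
If three paths partition $E$, then they all have the same start or all have the same end.
\end{lemma}

\begin{proof}
Every vertex has degree three, so the three midpoints are distinct. Let $v$ be the fourth vertex. Both edges of a path contain its midpoint, so for each $c \ne 0$ the edge $\{v,v+c\}$ lies in the path with midpoint $v+c$. This path continues either to $v+\zeta c$, in which case it starts at $v$, or to $v+\zeta^2 c$, in which case it ends at $v$. If both cases occurred, there would be a $c$ for which the path with midpoint $v+c$ is of the first kind and the path with midpoint $v+\zeta c$ is of the second. Both would then contain the edge $\{v+c,v+\zeta c\}$.
\end{proof}

Our signs come from the additive group $\Lambda=\F_4 \times \F_2 \times \F_4 \times \F_2$, of order 64. For $v \in \F_4$ and $c \in \F_4^\times$, define
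\[
\theta_v = (v,1,0,0) \, , \qquad
\pi_c = (0,0,c,1) \, , \qquad
\chi(y,\varepsilon,z,\delta) = (-1)^{\varepsilon+\delta} \, .
\]
Thus $\chi$ is a character of $\Lambda$, and $\chi(\theta_v)=\chi(\pi_c)=-1$. Regarding $\F_2$ as a subfield of $\F_4$, we let $g(v)=\alpha v+\beta$ permute $\Lambda$ by
\begin{equation}
\label{eq:action}
g(y,\varepsilon,z,\delta) = \big( \alpha y+(\zeta+\varepsilon)\beta , \ \varepsilon , \ \alpha z , \ \delta \big) \, .
\end{equation}
This is a group action: for fixed $\varepsilon$, the action on $y$ is the one on vertices, rescaled by $\zeta+\varepsilon \ne 0$. Replacing $(y,\varepsilon)$ with $(y+v,\varepsilon+1)$ adds $\alpha v+\beta$ to the first coordinate of~\eqref{eq:action}, and replacing $z$ with $z+c$ adds $\alpha c$ to the third. So for all $\lambda \in \Lambda$,
\begin{equation}
\label{eq:equivariant}
g(\lambda+\theta_v) = g\lambda+\theta_{gv}
\quad \text{and} \quad
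g(\lambda+\pi_c) = g\lambda+\pi_{\alpha c} \, .
\end{equation}
Finally, $(1,1)$, $(\zeta,1)$, and $(\zeta^2,1)$ form a basis of $\F_4 \times \F_2$ over $\F_2$. Hence
\begin{equation}
\label{eq:split}
\Lambda = H_0 \oplus H_1 \oplus H_2 \, , \quad \text{where $H_j$ is generated by $\theta_{\zeta^{j+1}}$ and $\pi_{\zeta^{-j}}$} \, .
\end{equation}
Each $H_j$ has order four. Note that $\zeta^{j+1}$ is the end of $P_j$.

We can now turn a design into an algorithm.

\begin{theorem}
\label{thm:main}
If $\C^n$ contains a unitary 2-design of size $s$, then $\T_{4n^2}$ has rank at most $r(s)=(16s^6+96s^5+8s^2)/3$ over $\C$.
\end{theorem}

\begin{proof}
A \emph{point} is a pair $p=(x,\lambda)$ with $x \in \{0,\dotsc,s\}^E$ and $\lambda \in \Lambda$. Its weight is
\[
W(p) = \chi(\lambda) \prod_{e \in E} \mu_{x_e} \, .
\]
The group $G$ acts on points by $(gx)_{ge}=x_e$ and by~\eqref{eq:action}.

Write $\lambda=\lambda_0+\lambda_1+\lambda_2$ with $\lambda_j \in H_j$. For each $j$, fix a labeling of the standard basis of $\C^4$ by the elements of $H_j$, and an ordering $e,e'$ of the edges of $P_j$. Define
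\[
\ket{p,j} = \ket{\lambda_j} \otimes \ket{w_{x_e}} \otimes \ket{w_{x_{e'}}} \, , \qquad
\bra{p,j} = \bra{\lambda_j} \otimes \bra{w_{x_e}} \otimes \bra{w_{x_{e'}}} \, .
\]
These are vectors of dimension $4n^2$. For matrices $A,B,C$ of that size, let
\[
f_0(p) = \chi(\lambda_1) \bra{p,1} A \ket{p,2} \, , \quad
f_1(p) = \chi(\lambda_2) \bra{p,2} B \ket{p,0} \, , \quad
f_2(p) = \chi(\lambda_0) \bra{p,0} C \ket{p,1} \, .
\]
Put $f_j^g(p)=f_j(g^{-1}p)$ and $F_j=\sum_{g \in G} f_j^g$. Each $F_j$ is constant on every orbit $O$ of points, and we write $F_j(O)$ for its value there.

Let $\Omega$ be the $G$-invariant set of points such that $x_e=0$ for at most one edge $e$. Our decomposition is
\begin{equation}
\label{eq:decomp}
\tr ABC = \sum_{\text{orbits } O \subseteq \Omega} \Big( \sum_{p \in O} W(p) f_0(p) \Big) \, F_1(O) \, F_2(O) \, .
\end{equation}
The three factors of each summand are linear in $A$, $B$, and $C$ respectively. So it suffices to prove~\eqref{eq:decomp} and to count the orbits.

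We use two properties of $f_j^g$, where $g(v)=\alpha v+\beta$.
\begin{enumerate}
\item[(i)] It does not depend on $x_e$ for $e \in gP_j$. For each other edge $e$, it depends on $x_e$ as a linear function of either $\ket{w_{x_e}}$ or $\bra{w_{x_e}}$.
\item[(ii)] It is unchanged if we add $\theta_v$ to $\lambda$, where $v$ is the end of $gP_j$. It is also unchanged if we add $\pi_{\alpha\zeta^{-j}}$ to $\lambda$.
\end{enumerate}
When $g$ is the identity, (i) is immediate, and (ii) says that $f_j$ does not depend on $\lambda_j$. The general case follows from $(g^{-1}x)_e=x_{ge}$ and~\eqref{eq:equivariant}.

For $g,h \in G$, consider the following sum over \emph{all} points:
\[
T(g,h) = \sum_p W(p) \, f_0(p) \, f_1^g(p) \, f_2^h(p) \, .
\]
If $g$ and $h$ are both the identity, the signs cancel, since $\chi(\lambda)=\chi(\lambda_0)\chi(\lambda_1)\chi(\lambda_2)$. We are left with
\[
\sum_p \Big( \prod_{e \in E} \mu_{x_e} \Big) \bra{p,1} A \ket{p,2} \bra{p,2} B \ket{p,0} \bra{p,0} C \ket{p,1} \, .
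\]
The $P_j$ partition $E$, so by~\eqref{eq:split} the data $(\lambda_j,x_e,x_{e'})$ for the three values of $j$ vary independently. By the last identity in~\eqref{eq:moments}, summing $\mu_{x_e}\mu_{x_{e'}}\ket{p,j}\bra{p,j}$ over these data gives the identity matrix. Thus in this case $T(g,h)=\tr ABC$.

We claim that $T(g,h)=0$ for every other pair $(g,h)$. By Lemma~\ref{lem:paths}, the paths $P_0$, $gP_1$, and $hP_2$ fall into one of three cases.

\emph{They do not partition $E$.} Then some edge $e$ lies in at least two of them. By (i), the product $f_0 f_1^g f_2^h$ is either independent of $x_e$, or linear in $\ket{w_{x_e}}$, or linear in $\bra{w_{x_e}}$. The weighted sum over $x_e$ vanishes by the first three identities in~\eqref{eq:moments}.

\emph{They partition $E$ and have the same end $v$.} By (ii), adding $\theta_v$ to $\lambda$ fixes all three factors, while it negates $W$. So the terms cancel in pairs.

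\emph{They partition $E$ and have the same start.} This start is $0$, so $gP_1$ and $hP_2$ are $P_1$ and $P_2$ in some order. Since $G$ acts simply transitively on paths and $g,h$ are not both the identity, we must have $gP_1=P_2$ and $hP_2=P_1$. That is, $g(v)=\zeta v$ and $h(v)=\zeta^2 v$. By (ii), adding $\pi_1$ to $\lambda$ fixes all three factors, and again the terms cancel in pairs.

Summing $T(g,h)$ over all $g$ and $h$ now gives
\begin{equation}
\label{eq:full}
\tr ABC = \sum_p W(p) \, f_0(p) \, F_1(p) \, F_2(p) \, .
\end{equation}
To restrict this sum to $\Omega$, fix an $x$ for which $Z=\{e : x_e=0\}$ has at least two elements. Since $w_0=0$, property (i) implies that $f_j^g(x,\lambda)=0$ unless $Z=gP_j$. So a product $f_0 f_1^g f_2^h$ can be nonzero at $x$ only if its three paths are all equal. They then have the same end $v$, and adding $\theta_v$ shows that the weighted sum over $\lambda$ is zero. Hence the points outside $\Omega$ contribute nothing to~\eqref{eq:full}, and grouping the remaining points into orbits gives~\eqref{eq:decomp}.

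It remains to count the orbits, which we do with Burnside's lemma. The identity fixes all $64(s^6+6s^5)$ points of $\Omega$. The three elements with $\alpha=1$ and $\beta \ne 0$ fix none, since they add $(\zeta+\varepsilon)\beta \ne 0$ to $y$. Each of the eight elements with $\alpha \ne 1$ fixes exactly one pair $(y,z)$ for each $(\varepsilon,\delta)$, and so four elements of $\Lambda$. It permutes $E$ in two 3-cycles, so it fixes exactly $s^2$ of the $x$ that have at most one zero. The number of orbits is therefore
\[
\frac{64(s^6+6s^5)+8 \cdot 4s^2}{12} = r(s) \, . \qedhere
\]
\end{proof}

For example, project the standard basis of $\R^{n+1}$ onto the hyperplane where the coordinates sum to zero. The projections sum to zero, and their outer products sum to the identity on that hyperplane. After normalization they form the simplex design of~\cite{GM17}, with $s=n+1$. Taking $n=15$, we can multiply $900 \times 900$ matrices with $r(16)=123{,}033{,}600$ multiplications, where the bound $N^3-N+1$ gives $728{,}999{,}101$.

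\section{Generalizations to other rings from weighted designs}

In orthonormal coordinates the simplex involves square roots. In this section we replace it with a design that has integer coordinates when $n$ is even. The point is that the weights need not be equal or positive, and the row vectors need not be conjugates of the column vectors.

Let $R$ be a commutative ring. A \emph{weighted 2-design} of size $s$ in $R^n$ consists of weights $\mu_i \in R$, column vectors $u_i \in R^n$, and row vectors $v_i \in R^n$, for $1 \le i \le s$, such that
\[
\sum_i \mu_i u_i = 0 \, , \qquad
\sum_i \mu_i v_i = 0 \, , \qquad
\sum_i \mu_i u_i v_i = \id \, .
\]

\begin{theorem}
\label{thm:weighted}
If $R^n$ contains a weighted 2-design of size $s$, then $\T_{4n^2}$ has rank at most $r(s)$ over $R$.
\end{theorem}

\begin{proof}
Set $u_0=0$, $v_0=0$, and $\mu_0=-(\mu_1+\dotsb+\mu_s)$. Then~\eqref{eq:moments} holds with $u_i$ and $v_i$ in place of $\ket{w_i}$ and $\bra{w_i}$. The proof of Theorem~\ref{thm:main} uses nothing about the design beyond~\eqref{eq:moments} and the vanishing of these two zeroth vectors. It involves no division, and its cancellations are between distinct terms with opposite weights, so it is valid over $R$.
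\end{proof}

\begin{lemma}
\label{lem:design}
If $\mu_1,\dotsc,\mu_{n+1}$ are units of $R$ whose sum is $1$, then $R^n$ contains a weighted 2-design of size $n+1$ with these weights.
\end{lemma}

\begin{proof}
Let $e_1,\dotsc,e_n$ be the standard column vectors, and let $t$ be the all-ones row vector. Define
\[
u_i = e_i \, , \quad v_i = \mu_i^{-1} e_i^T - t \quad (1 \le i \le n) \, , \qquad
u_{n+1} = -\mu_{n+1}^{-1} \sum_{i=1}^n \mu_i e_i \, , \quad v_{n+1} = -t \, .
\]
Then $\sum_i \mu_i u_i=0$ and $\sum_i \mu_i v_i = t-(\sum_i \mu_i)\,t=0$. Moreover,
\[
\sum_{i=1}^{n+1} \mu_i u_i v_i = \sum_{i=1}^n e_i e_i^T - \Big( \sum_{i=1}^{n+1} \mu_i u_i \Big) t = \id \, . \qedhere
\]
\end{proof}

Together, Lemma~\ref{lem:design} and Theorem~\ref{thm:weighted} give the bounds promised in the introduction.

\begin{corollary}
\label{cor:main}
Let $n \ge 1$ and $N=4n^2$. Over every field other than $\F_2$, the rank of $\T_N$ is at most
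\[
r(n+1) = \frac{16(n+1)^5(n+7)+8(n+1)^2}{3} = \frac{N^3}{12}+O(N^{5/2}) \, .
\]
If $n$ is even, the same bound holds over $\Z$, and hence over every ring. For $10 \le n \le 50$, this bound is less than $N^{2.756}$, and in particular less than $N^\tau$.
\end{corollary}

\begin{proof}
If $n$ is even, use the weights $1,-1,1,\dotsc,-1,1$ in $\Z$. If $n$ is odd, choose a field element $a \notin \{0,1\}$, and use the weights $a$ and $1-a$ along with $(n-1)/2$ pairs $1,-1$.

For the last statement, $r(n+1)$ is a polynomial in $n$ with positive coefficients, so its logarithm is a convex function of $\log n$. The same is then true of $\log r(n+1)-2.756\log(4n^2)$, and it is enough to check the two endpoints. There we have
\[
r(11) = 14{,}602{,}280 < 400^{2.7534}
\quad \text{and} \quad
r(51) = 104{,}887{,}683{,}240 < 10000^{2.7552} \, . \qedhere
\]
\end{proof}

Thus every row of Table~\ref{tab} with even $n$ holds over every ring. In particular, over every ring the base case $784$ gives an exponent below $2.7398$, and the base case $1296$ gives one below $2.7369$.

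\section{Future directions}

\paragraph{Smaller base cases?}
Our saving over $N^3$ approaches a factor of 12 slowly, and is about $5.9$ at $N=900$. Much of the loss is the term $32s^5$, which comes from the points where one edge carries the zero vector. In Pan's construction, the analogous correction terms can be computed with Strassen's algorithm and partly merged with other terms~\cite{Pan82,SZ}. A similar improvement here could make our construction competitive for smaller matrices.

\begin{question}
Can the coefficient of $s^5$ in Theorem~\ref{thm:main} be reduced?
\end{question}

\paragraph{More sizes?}
Since $G$ is transitive on edges, all six edges carry the same design. This is why we get only the sizes $4n^2$. Other sizes can be padded with zeros, but padding can cost more than we gain over earlier algorithms. It would be useful to have a version that interpolates between consecutive values of $n$.

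\paragraph{Larger groups?}
The factor 12 is the order of $G$, and the factor 4 in $N=4n^2$ is the room that we needed for signs. One could try the same approach with a larger group acting on $3k$ copies of a design. The difficulty is to cancel all the unwanted tripartitions while keeping the group of signs small.

\begin{question}
Is there a construction of this kind with a base case smaller than $10^4$ and an exponent below $2.7$?
\end{question}

\end{document}
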